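\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{question}{Question}

\newcommand{\dimH}{\mathrm{dim}_{H}}
\newcommand{\dimP}{\mathrm{dim}_{P}}
\newcommand{\dimFS}{\mathrm{dim}_{FS}}
\newcommand{\dimPD}{\mathrm{dim}_{PD}}
\newcommand{\DimPD}{\mathrm{Dim}_{PD}}
\newcommand{\dimR}{\mathrm{dim}_{RPD}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Lim}{\mathrm{Lim}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{center}
{\Large A Correspondence Principle for Pushdown Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Call a set of infinite sequences \emph{saturated} if membership in it depends only on which moves some deterministic pushdown automaton makes infinitely often and on the limit points of their frequencies. We show that the pushdown dimension of every saturated set equals its Hausdorff dimension, and that its strong pushdown dimension equals its packing dimension. This covers all deterministic context-free $\omega$-languages. It also characterizes pushdown dimension without gamblers: the pushdown dimension of any sequence is the infimum of the Hausdorff dimensions of the saturated sets containing it. For nondeterministic context-free $\omega$-languages, pushdown dimension can exceed Hausdorff dimension, but by a factor of at most $2$. Equality returns if the gambler may toss coins and is judged by its expected capital.
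\end{abstract}

\section{Introduction}

Hausdorff dimension measures how well a gambler of unlimited power can bet on all the sequences in a set \cite{lutz}, and packing dimension has a dual description \cite{ahlm}. Limiting the gambler to a finite automaton gives finite-state dimension \cite{fsd}. Doty and Nichols \cite{dn} studied the dimension obtained from gamblers with a stack, and used marked palindromes to show that it can be as small as half the finite-state dimension. They closed by asking for other characterizations of such dimensions. Since then, Albert, Mayordomo and Moser \cite{amm} have characterized by compression the variant with boundedly many stack moves per character. Carton and Perifel \cite{cp} have compressed a normal sequence with a deterministic pushdown transducer, and Cifuentes et al.\ \cite{cfbm} have separated pushdown predictors from Markov predictors.

These results compare the stack with other restricted devices. We compare it with the unrestricted gambler. A \emph{correspondence principle} states that an effective dimension equals the classical one on all sets that are simple enough. Staiger \cite{staiger93,staiger98} and Hitchcock \cite{hitchcock} proved such principles for Kolmogorov complexity and for computable gamblers, covering regular $\omega$-languages and $\Sigma^0_2$ sets. For packing dimension the analogous statement already fails for effectively closed sets \cite{conidis}. The work closest to ours is that of Gu and Lutz \cite{gulutz}. They extended Eggleston's theorem \cite{eggleston} to a correspondence principle for finite-state dimension, on sets defined by the limiting frequencies of characters.

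We prove a correspondence principle for pushdown dimension. Fix a deterministic pushdown automaton, and let $X$ be defined by any condition on the set of moves that it makes infinitely often and on the set of limit points of the frequencies of its moves. The condition need not be computable, or even Borel. Then
$$\dimPD(X)=\dimH(X) \qquad\text{and}\qquad \DimPD(X)=\dimP(X),$$
and a single gambler comes within $\epsilon$ of both values for all such conditions at once (Theorem \ref{thm-main}). Thus no amount of computing power exploits a property of this kind at a better rate than one stack does. Two characterizations of the pushdown dimension of an arbitrary sequence follow, one by Hausdorff dimension and one by a counting entropy (Corollaries \ref{cor-hull} and \ref{cor-entropy}).

Determinism is needed: some context-free $\omega$-language has pushdown dimension above its Hausdorff dimension. For every context-free $\omega$-language, however, the gap is at most a factor of $2$, and it disappears for the expected capital of a randomized pushdown gambler. The same proof computes the Hausdorff dimension of any such language to any desired precision. The classical route to this number, through Staiger's formula for $\omega$-powers \cite{staiger93} and Kuich's generating functions \cite{kuich}, requires an unambiguous grammar.

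The idea of the main proof is to turn losses into dimension. We build a gambler that loses money on a part of a run only if that part could be exchanged for many others with the same statistics. Making the exchanges at random gives a measure of large dimension on $X$. The difficulty is that a stack may be filled quickly and emptied arbitrarily slowly, so that an exchange made now can disturb the frequencies in the remote future. Lemmas \ref{lem-resample} and \ref{lem-dilate} overcome this. We borrow several standard ideas: enumerative coding \cite{cover}, mixing over sequences of experts \cite{hw}, interchanging parts of context-free derivations \cite{orw}, the planarity of the block graph of a stack \cite{ppst}, and Parikh's theorem \cite{parikh}.

Section \ref{prelim} fixes notation for automata, and section \ref{dimension} defines the dimensions and saturated sets. Section \ref{main} states the lemmas and theorems, and section \ref{conclusion} lists open questions. All proofs are in the appendix.

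\section{Preliminaries}
\label{prelim}

Throughout, $\Sigma$ is an alphabet of $\sigma\ge2$ characters, and $\log=\log_\sigma$. The empty string is $\lambda$, the reverse of $w$ is $\overline w$, and $S_n$ is the prefix of length $n$ of $S\in\Sigma^\infty$. For a measure $\mu$ on $\Sigma^\infty$, $\mu(w)$ is the measure of the set of sequences that begin with $w$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

\begin{definition}[pushdown automaton]
A \emph{pushdown automaton} is a 5-tuple $M=(Q,\Sigma,\Gamma,E,q_0)$, where
\begin{itemize}
\item $Q$ is a finite set of states, and $q_0\in Q$ is the start state,
\item $\Gamma$ is a finite set of stack symbols,
\item $E$ is a set of \emph{moves} $(p,\mathrm{read}\ a,q)$, $(p,\mathrm{push}\ A,q)$ and $(p,\mathrm{pop}\ A,q)$, with $p,q\in Q$, $a\in\Sigma$ and $A\in\Gamma$.
\end{itemize}
The stack starts empty. $M$ is \emph{deterministic} if the moves leaving each state are reads of distinct characters, or pops of distinct symbols, or a single push.
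\end{definition}

A transition in the format of \cite{dn} amounts to a pop, at most one read, and boundedly many pushes. Conversely, each of our moves is such a transition. So the two formats are equivalent, and there is no limit on the number of moves between two reads.

A \emph{path} is a finite or infinite sequence of moves, each starting in the state where the previous one ends, with the following property: when pushes and pops are matched like parentheses, matched moves carry the same symbol. A \emph{segment} is a contiguous part of a path, and $\pi(s,t]$ is the segment formed by moves $s+1,\ldots,t$ of $\pi$. The \emph{end states} of a finite path are its first and last states. We write $N(\pi)\in\mathbb N^E$ for the vector that counts the uses of each move in $\pi$. The \emph{type} of $\pi$ consists of its end states and $N(\pi)$.

A push or pop is \emph{exposed} in a path if it is not matched within that path. The exposed pops always precede the exposed pushes. A path is \emph{rising} if it has no exposed pop, \emph{falling} if it has no exposed push, and \emph{balanced} if it has neither. The exposed moves of a finite path separate it into balanced, possibly empty, segments, called its \emph{gaps}. For a finite rising path $u$, let $\gamma(u)$ be the string that $u$ leaves on the stack, written top first.

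A \emph{run} is a rising path from $q_0$ with infinitely many reads. A deterministic automaton has at most one run that reads a given $S$. If it has one, we say that it \emph{reads} $S$. The following fact is standard.

\begin{lemma}
\label{lem-linear}
For each deterministic $M$ there is a constant $c$ such that an initial segment of a run that contains $n$ reads has at most $c(n+1)$ moves.
\end{lemma}

\section{Dimension}
\label{dimension}

\subsection{Hausdorff and packing dimension}

\begin{definition}[strategy and loss]
A \emph{strategy} is a function $\nu:\Sigma^*\to[0,1]$ with $\nu(w)\ge\sum_{a\in\Sigma}\nu(wa)$ for all $w$. Its \emph{loss} on $w$ is $\ell_\nu(w)=-\log\nu(w)$. Its \emph{lower} and \emph{upper rates} on $S$ are
$$\underline r_\nu(S)=\liminf_{n\to\infty}\frac{\ell_\nu(S_n)}{n},\qquad \overline r_\nu(S)=\limsup_{n\to\infty}\frac{\ell_\nu(S_n)}{n}.$$
\end{definition}

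The function $\sigma^{s|w|}\nu(w)$ is an $s$-supergale. It is unbounded on $S$ when $s>\underline r_\nu(S)$, and bounded when $s<\underline r_\nu(S)$. In these terms, the theorems of Lutz \cite{lutz} and of Athreya, Hitchcock, Lutz and Mayordomo \cite{ahlm} say that the Hausdorff and packing dimensions of $X\subseteq\Sigma^\infty$ are
\begin{equation}
\label{eq-dim}
\dimH(X)=\inf_\nu\,\sup_{S\in X}\underline r_\nu(S),\qquad \dimP(X)=\inf_\nu\,\sup_{S\in X}\overline r_\nu(S),
\end{equation}
where $\sup\emptyset=0$. Our lower bounds use the mass distribution principle in the following form.

\begin{lemma}
\label{lem-mass}
Let $\mu$ be a probability measure under which almost every sequence is in $X$. Suppose that $\mu(w)\le\sigma^{-g(|w|)}$ for all $w$. Then $\dimH(X)\ge\liminf_n g(n)/n$ and $\dimP(X)\ge\limsup_n g(n)/n$.
\end{lemma}

\subsection{Pushdown dimension}

\begin{definition}[pushdown gambler]
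A \emph{pushdown gambler} $G$ is a deterministic pushdown automaton with a rational probability measure on $\Sigma$, its \emph{bet}, attached to each state that has read moves. Its strategy $\nu_G(w)$ is the product of the bets that it places on the characters of $w$, or $0$ if it never finishes reading $w$.
\end{definition}

We write $\ell_G,\underline r_G,\overline r_G$ for the loss and rates of $\nu_G$.

\begin{definition}[pushdown dimension]
The \emph{pushdown dimension} and \emph{strong pushdown dimension} of $X$ are
$$\dimPD(X)=\inf_G\,\sup_{S\in X}\underline r_G(S),\qquad \DimPD(X)=\inf_G\,\sup_{S\in X}\overline r_G(S),$$
where $G$ ranges over pushdown gamblers.
\end{definition}

For $X=\{S\}$, the first quantity is the dimension $\dimPD(S)$ of \cite{dn}. Gamblers without pushes and pops give the finite-state dimension $\dimFS$. A \emph{randomized} pushdown gambler may also have states in which the next state is drawn from a rational distribution; see \cite{bcg} for the finite-state version. Its strategy is the expected product of its bets, and we write $\dimR$ for the resulting analogue of $\dimPD$. By \eqref{eq-dim},
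\begin{equation}
\label{eq-chain}
\dimH(X)\le\dimR(X)\le\dimPD(X)\le\dimFS(X),\qquad \dimP(X)\le\DimPD(X).
\end{equation}

A gambler $G$ \emph{covers} a deterministic automaton $M$ if the two read the same sequences, and some map from the moves of $G$ to those of $M$, taking reads to reads, pushes to pushes and pops to pops, sends the run of $G$ on each sequence to the run of $M$. Intuitively, $G$ follows $M$ move for move while keeping extra notes. For a segment $I$ of a run of $M$, we then write $\ell_G(I)$ for the loss that $G$ incurs during $I$ in that run.

\subsection{Saturated sets}

For a run $\rho$, let $\Inf(\rho)$ be the set of moves that it uses infinitely often. Let $\Lim(\rho)$ be the set of limit points of its \emph{frequency vectors} $N(\rho(0,t])/t$ as $t\to\infty$. The \emph{profile} of $\rho$ is $(\Inf(\rho),\Lim(\rho))$.

\begin{definition}[saturated set]
Let $M$ be deterministic. If $M$ reads $S$, then $[S]_M$ is the set of sequences on which $M$ has a run with the same profile as its run on $S$. A set is \emph{$M$-saturated} if it is a union of such classes. It is \emph{saturated} if it is $M$-saturated for some deterministic $M$.
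\end{definition}

A \emph{context-free $\omega$-language} is the set of sequences read by those runs $\rho$ of a pushdown automaton for which $\Inf(\rho)$ lies in a given family $\mathcal A$. It is \emph{deterministic} if the automaton can be taken deterministic \cite{cg}, and it is then saturated. So is any set defined by conditions on the lower and upper limits of averages of weights attached to the moves of one deterministic automaton. In particular, the rates of a gambler depend only on its profile.

\begin{lemma}
\label{lem-rates}
If a pushdown gambler $G$ has only positive bets, then $\underline r_G$ and $\overline r_G$ are constant on each class $[S]_G$.
\end{lemma}

\section{Hausdorff versus pushdown dimension}
\label{main}

\subsection{Cutting a run into pieces}

This section identifies the parts of a run that can be exchanged independently. Say that finite paths $u$ and $v$ \emph{fit} if $u$ is rising, $v$ is falling, and the exposed pops of $v$ spell $\gamma(u)$.

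\begin{definition}[piece and replacement]
A \emph{piece} of a rising path $\pi$ is one of the following.
\begin{enumerate}
\item A \emph{single} is a finite rising segment $u$, none of whose exposed pushes is matched in $\pi$. A \emph{replacement} for it is any rising path with the same end states that is balanced if $u$ is.
\item A \emph{pair} consists of segments $u,v$ that fit, such that $u$ is not balanced and its exposed pushes are matched in $\pi$ to the exposed pops of $v$. A \emph{replacement} for it is any $(u',v')$ that fit and have the same end states as $u$ and $v$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem-subst}
Substituting replacements for finitely many disjoint pieces of a rising path gives a rising path, in which all the other moves are matched as before.
\end{lemma}

\begin{lemma}
\label{lem-cut}
Let a finite or infinite rising path be cut into finite blocks. Then the blocks can be cut further into segments that form disjoint pieces, in such a way that
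\begin{enumerate}
\item each block contains at most one single, and contains none if it is falling but not balanced;
\item for every $m$, at most $2m$ pairs lie within the first $m$ blocks.
\end{enumerate}
\end{lemma}

So a path of $m$ blocks is cut into at most $3m$ pieces and at most $5m$ segments.

\subsection{Gambling on pieces}

Let $M$ be deterministic and $B\ge2$. A \emph{view} consists of a state of $M$ and the top $B$ symbols of the stack, or all of them if there are fewer. An \emph{expert} assigns to each view a probability measure $\mu$ on $\Sigma^\infty$ with rational values $\mu(w)$. Its loss on a segment of a run is $-\log\mu(w)$, where $w$ is the string that the segment reads and $\mu$ belongs to the view at the start of the segment. A gambler can follow the best sequence of experts without being told where the switches occur.

\begin{lemma}
\label{lem-switch}
For any $H\ge1$ experts there are a gambler $G$ with positive bets that covers $M$, and a constant $C$, with the following property. Let a segment $I$ of a run be cut into $m$ parts of at most $B$ moves. Assign an expert to each part, and let $\Lambda$ be the total loss of the experts on their parts. Then
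$$\ell_G(I)\le\Lambda+m\log(HB^2)+4|I|/B+C.$$
\end{lemma}

The next lemma converts the loss of a suitable gambler into entropy.

\begin{lemma}
\label{lem-resample}
Let $M$ be deterministic and $\epsilon>0$. There are a gambler $G$ with positive bets that covers $M$, and a constant $C$, such that the following hold in every run of $M$.
\begin{enumerate}
\item For every finite rising segment $U$ there is a random rising path $U'$ of the same type such that, for all $x$,
\begin{equation}
\label{eq-left}
\log\Pr[U'=x]\le-\ell_G(U)+\epsilon|U|+C.
\end{equation}
\item For every pair $(U,V)$ there is a random replacement $(U',V')$, with the same types as $U$ and $V$, that satisfies \eqref{eq-left} and, for all $x,y$,
\begin{equation}
\label{eq-both}
\log\Pr[U'=x,\ V'=y]\le-\ell_G(U)-\ell_G(V)+\epsilon(|U|+|V|)+C.
\end{equation}
\end{enumerate}
\end{lemma}

Note that in part 2 the error in \eqref{eq-left} does not involve $|V|$, which may be far larger than $|U|$. This is what controls the entropy at the times between $U$ and $V$.

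\subsection{Prompt runs}

Lemma \ref{lem-resample} loses a constant on each piece. If the symbols pushed before time $t$ are popped at widely scattered times, then the number of pieces begun by time $t$ can be of order $t$. This section shows that such runs can be avoided.

A time $t$ is a \emph{stair} of a run if the part of the run after $t$ is rising. Every run has infinitely many stairs, since its stack height attains a minimum on every tail. Let $s(t)$ be the first stair that is at least $t$. The run is \emph{prompt} if $s(t)=o(t^2)$.

We first show that a segment can be magnified by any factor, with a relative error at time $t$ that does not depend on how long the segment continues after $t$.

\begin{lemma}
\label{lem-dilate}
For every pushdown automaton there is a constant $c$ with the following property. Let $\pi=\rho(a,b]$ be a rising segment of a run, with $1\le a<b$. Let $T$ consist of $a$, $b$ and the perfect squares between them, and let $R$ be a positive integer. Then there are a rising path $\pi^*$ that has the end states of $\pi$ and uses only moves that occur in $\pi$, and a nondecreasing map $\theta:T\to\mathbb N$ with $\theta(a)=0$ and $\theta(b)=|\pi^*|$, such that
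$$\bigl\|N(\pi^*(0,\theta(t)])-R\,N(\rho(a,t])\bigr\|\le cR\,t^{3/4}\qquad\text{for all }t\in T.$$
\end{lemma}

\begin{lemma}
\label{lem-prompt}
For every run of a pushdown automaton there is a prompt run with the same profile.
\end{lemma}

\subsection{Sets defined by deterministic automata}

We can now state the main theorem.

\begin{theorem}
\label{thm-main}
Let $M$ be a deterministic pushdown automaton and $\epsilon>0$. There is a pushdown gambler $G$ covering $M$ such that, for every $S$ that $M$ reads,
$$\underline r_G(S)\le\dimH([S]_M)+\epsilon\qquad\text{and}\qquad\overline r_G(S)\le\dimP([S]_M)+\epsilon.$$
Consequently every saturated set $X$, and in particular every deterministic context-free $\omega$-language, satisfies
$$\dimPD(X)=\dimH(X)\qquad\text{and}\qquad\DimPD(X)=\dimP(X).$$
\end{theorem}

Because $G$ covers $M$, it is a finite-state gambler if $M$ has no pushes or pops. It is a bounded pushdown gambler in the sense of \cite{amm} if $M$ makes boundedly many moves between reads.

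The following characterizations hold for arbitrary sets and sequences.

\begin{corollary}
\label{cor-hull}
For every $X\subseteq\Sigma^\infty$,
$$\dimPD(X)=\inf_Y\dimH(Y)\qquad\text{and}\qquad\DimPD(X)=\inf_Y\dimP(Y),$$
where $Y$ ranges over the saturated sets that contain $X$.
\end{corollary}

If $M$ reads $S$, consider the initial segment of its run that ends with the $n$th read. Let $T_M(S,n)\subseteq\Sigma^n$ be the set of strings read by rising paths of the same type as this segment.

\begin{corollary}
\label{cor-entropy}
For every $S\in\Sigma^\infty$, with $M$ ranging over the deterministic pushdown automata that read $S$,
$$\dimPD(S)=\inf_M\dimH([S]_M)=\inf_M\liminf_{n\to\infty}\frac{\log|T_M(S,n)|}{n}.$$
The same holds for $\DimPD(S)$, with $\dimP$ and $\limsup$.
\end{corollary}

\subsection{Sets defined by nondeterministic automata}

A nondeterministic automaton can guess whether to spend its stack now or keep it for later. A gambler has to decide, and this breaks the correspondence.

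\begin{theorem}
\label{thm-fail}
There is a context-free $\omega$-language $X$ over seven characters with $\dimH(X)<\dimPD(X)$.
\end{theorem}

The gap is bounded, and coin tosses close it.

\begin{theorem}
\label{thm-nondet}
Every context-free $\omega$-language $X$ satisfies
$$\dimH(X)=\dimR(X)\le\dimPD(X)\le\dimFS(X)\le2\,\dimH(X).$$
Moreover, an algorithm that is given an automaton for $X$ and a rational $\epsilon>0$ can compute $\dimH(X)$ to within $\epsilon$.
\end{theorem}

\section{Conclusion}
\label{conclusion}

On any set described by the long-run statistics of one deterministic pushdown automaton, pushdown gamblers approach the best rates available to any strategy. The pushdown dimension of a sequence therefore measures how small a set, in Hausdorff's sense, such statistics can confine it to.

For nondeterministic automata our example leaves only a small gap, while the upper bound allows a factor of $2$.

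\begin{question}
Is there a context-free $\omega$-language $X$ with $\dimPD(X)=2\,\dimH(X)>0$?
\end{question}

By Theorems \ref{thm-main} and \ref{thm-nondet}, the pushdown dimension of a deterministic context-free $\omega$-language can be computed to any precision.

\begin{question}
Is this also true of every nondeterministic context-free $\omega$-language?
\end{question}

\newpage

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-linear}]
Call a maximal segment without reads a \emph{burst}. The bursts of a run are finite. Within a burst no configuration occurs twice, and no nonempty rising segment starts and ends in the same state, because in either case $M$ would loop forever. So a rising segment of a burst, and each prefix of it, has at most $|Q|$ exposed pushes. It therefore has fewer than $c_0=|Q|(|\Gamma|+1)^{|Q|}$ moves.

It follows that a burst with $d$ exposed pops has at most $(d+1)c_0$ moves and at most $|Q|$ exposed pushes. Each exposed pop of a burst is matched to an exposed push of an earlier burst. Hence the values of $d$ for the first $n+1$ bursts sum to at most $|Q|(n+1)$.
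\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-mass}]
Let $\nu$ be a strategy. At most $\sigma^{g(n)}/n^2$ strings of length $n$ have $\nu(w)>n^2\sigma^{-g(n)}$, and their total $\mu$-measure is at most $1/n^2$. By the Borel--Cantelli lemma, some $S\in X$ has $\ell_\nu(S_n)\ge g(n)-2\log n$ for all large $n$. Now apply \eqref{eq-dim}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-rates}]
The loss and the number of reads in the first $t$ moves of a run $\rho$ are linear functions of $N(\rho(0,t])$. By Lemma \ref{lem-linear}, the second function is at least $1/c$ on the compact set $\Lim(\rho)$. The two rates are the minimum and maximum on $\Lim(\rho)$ of the quotient of these functions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-subst}]
It suffices to replace one piece, since the others then remain pieces. For a balanced single the claim is clear. The part of the path after an unbalanced single is rising, so it never uses the stack beneath it, and any rising path can be substituted. For a pair $(u,v)$, the segment $g$ between $u$ and $v$ is balanced. So we are exchanging the balanced segment $ugv$ for the balanced segment $u'gv'$.
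\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-cut}]
Group the exposed moves of each block according to the block that contains their partners. The pushes that have no partner form one further group. Since the matching is nested, each group is consecutive among the exposed moves of its block.

Cut the block just before the first move of each group other than its first group. No two moves that are matched within the block are separated by such a cut, as they would enclose an exposed move. So the exposed moves of each resulting segment are exactly one group, except that a balanced block stays whole. A balanced block is a single, and so is a segment whose pushes have no partners. This gives part 1.

Join blocks $i<j$ by an edge if a push in $i$ is matched to a pop in $j$. The remaining segments form one pair for each edge. There are no edges $(i,j)$ and $(i',j')$ with $i<i'<j<j'$. So the graph on the first $m$ blocks is outerplanar and has at most $2m$ edges.
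\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-switch}]
$G$ simulates $M$ and keeps the current view in its state. It stores the previous top $B$ symbols along with each symbol that it pushes, so that it can restore the view after a pop. It divides time into \emph{rounds} of $B^2$ moves, and remembers all the views and moves of the current round.

A \emph{plan} is a set of disjoint intervals in $\{1,\ldots,B^2\}$, each of length at most $B$ and each labelled by an expert. Within an interval, the plan bets the conditional probabilities of the measure that the expert assigns to the view at the start of that interval. It bets uniformly outside the intervals, and also when the conditioning event has probability $0$. Give a plan with $k$ intervals the weight $(HB^2)^{-k}$. At each position at most one of $HB$ labelled intervals begins, so the total weight is at most
$$(1+1/B)^{B^2}\le e^B\le\sigma^{2B}.$$

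$G$ bets the average of the bets of all plans, where each plan counts in proportion to its weight times the product of its earlier bets in the round. These bets are rational, and the empty plan makes them positive. The product of the bets of $G$ over a round telescopes to the weighted average of the products of the plans. So in a round $G$ loses at most $k\log(HB^2)+2B$ more than any plan with $k$ intervals.

In each round contained in $I$, use the plan formed by the parts that lie wholly in that round. At most $2B$ moves of the round are left out, and each costs the plan at most $1$. There are at most $|I|/B^2$ such rounds. The rest of $I$ has at most $2B^2$ moves and costs $G$ at most a constant. Summing gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-resample}]
Let $L$ be a large integer and $B=(L+1)^2$. In this proof the constants in $O(\cdot)$ depend only on $M$.

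\medskip\noindent\emph{The gambler.}
For all states $p,q$, introduce a move $(p,\mathrm{jump},q)$ that neither reads nor touches the stack. Paths that may contain jumps are called \emph{extended}, and all our terms apply to them. There are $L^{O(1)}$ types of extended paths of length at most $B$. For such types $\alpha$ and $\tau$, where $\alpha$ has no jumps, and for $\gamma\in\Gamma^*$ and $j\in\mathbb N$, define
\begin{align*}
\cF_\tau(\gamma)&=\{\text{falling extended paths of type $\tau$ whose exposed pops spell a prefix of $\gamma$}\},\\
\cR_\alpha&=\{\text{rising paths of type }\alpha\},\\
\cR_{\alpha,\tau,j}&=\{u\in\cR_\alpha\ :\ \sigma^j\le|\cF_\tau(\gamma(u))|<\sigma^{j+1}\}.
\end{align*}
The last set is empty unless $j=O(B)$. Note that the type of a rising or falling path determines the number of its exposed moves.

A nonempty finite set of extended paths defines a measure on $\Sigma^\infty$: choose a member uniformly, output the string that it reads, and continue with uniform characters. Take one expert for each nonempty $\cR_\alpha$ and each nonempty $\cR_{\alpha,\tau,j}$. Take one more for each $\tau$. This expert uses $\cF_\tau(\gamma)$, where $\gamma$ is the current stack, and uses the uniform measure if that set is empty. The set depends only on the view. There are $H=L^{O(1)}$ experts. Let $G$ be the gambler given by Lemma \ref{lem-switch}.

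We prove part 2. Part 1 follows from the same argument with $V$ omitted.

\medskip\noindent\emph{Cutting.}
Cut $U$ into $\lceil|U|/L\rceil$ blocks of at most $L$ moves, let $V$ be one further block, and apply Lemma \ref{lem-cut} to the balanced sequence $UV$. The states need not agree where $U$ meets $V$, which is harmless because that point is a cut. Every segment in $U$ has at most $L$ moves. Every segment $v$ in $V$ is the second member of a pair whose first member is in $U$, so it has at most $L$ exposed pops.

Call a gap of such a $v$ \emph{long} if it has more than $L$ moves. Let $\hat v$ be $v$ with each long gap contracted to the jump with the same end states. Then $|\hat v|\le L+(L+1)L\le B$. Cut each long gap $g$ into $\lceil|g|/L\rceil$ blocks of at most $L$ moves, and apply Lemma \ref{lem-cut} to $g$. For second members $v$ that lie in $U$ or in a long gap, put $\hat v=v$.

There are at most $|V|/L$ long gaps. There are $O(|U|/L+1)$ segments in $U$, and $O((|U|+|V|)/L+1)$ segments in all.

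\medskip\noindent\emph{The random replacement.}
Make the following choices independently for all the pieces, including those in long gaps.
\begin{itemize}
\item For a single $u$ of type $\alpha$, choose $u'$ uniformly from $\cR_\alpha$. Give $u$ the \emph{value} $\log|\cR_\alpha|$.
\item For a pair $(u,v)$, let $\alpha$ and $\tau$ be the types of $u$ and $\hat v$. Since $\hat v\in\cF_\tau(\gamma(u))$, there is a $j$ with $u\in\cR_{\alpha,\tau,j}$. Choose $u'$ uniformly from $\cR_{\alpha,\tau,j}$, and then $\hat v'$ uniformly from $\cF_\tau(\gamma(u'))$. Give $u$ the value $\log|\cR_{\alpha,\tau,j}|$ and $v$ the value $j$.
\end{itemize}
By Lemma \ref{lem-subst}, each long gap $g$ becomes a balanced path $g'$ of the same type. The paths $\hat v$ and $\hat v'$ contain each jump equally often. Form $v'$ from $\hat v'$ as follows: if the $i$th occurrence of a given jump in $\hat v$ stands for $g$, substitute $g'$ for the $i$th occurrence of that jump in $\hat v'$. The long gaps may thereby change their order, but $v'$ has the type of $v$, and $u'$ and $v'$ fit. By Lemma \ref{lem-subst} again, we obtain a replacement $(U',V')$ with the types of $U$ and $V$.

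Let $W_U$ be the total value of the segments in $U$, and $W$ the total value of all segments. Each outcome of the choice for a segment has probability at most $\sigma^{-\text{value}}$, where for a second member we condition on the choice for the first. Segments keep their lengths, so $U'$ determines all the choices made in $U$. The paths $U'$ and $V'$ determine all the choices once we also know, for each long gap, the position of its jump in the relevant $\hat v'$. Each such position has at most $B$ possibilities. Therefore
\begin{equation}
\label{eq-prob}
\Pr[U'=x]\le\sigma^{-W_U},\qquad\Pr[U'=x,\ V'=y]\le B^{|V|/L}\sigma^{-W}.
\end{equation}

\noindent\emph{The loss.}
On a single or a first member, the expert for the set from which $u'$ was drawn loses at most the value of the segment.

For a second member $v$, write $\hat v=x_0J_1x_1\cdots J_kx_k$, where the $J_i$ are its jumps. Each $x_i$ consists of exposed pops and whole gaps of $v$, so it is falling. Let $\tau_i$ be the type of $x_iJ_{i+1}\cdots x_k$, and let $\gamma_i$ be the stack at the start of $x_i$ in the given run. Put $Z_i=|\cF_{\tau_i}(\gamma_i)|$ and $Z_{k+1}=1$.

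Long gaps are balanced, so for $i<k$ the stack at the end of $x_i$ is $\gamma_{i+1}$. Hence $x_iJ_{i+1}z\in\cF_{\tau_i}(\gamma_i)$ for every $z\in\cF_{\tau_{i+1}}(\gamma_{i+1})$. Also $x_k\in\cF_{\tau_k}(\gamma_k)$. So for every $i$ at least $Z_{i+1}$ members of $\cF_{\tau_i}(\gamma_i)$ begin with $x_i$, and the expert for $\tau_i$ loses at most $\log(Z_i/Z_{i+1})$ on $x_i$. The sum of these losses is at most
$$\log Z_0=\log|\cF_\tau(\gamma(u))|<j+1.$$

The singles, the first members and the nonempty $x_i$ cut $U$ and $V$ into parts of at most $B$ moves. There are $O(|U|/L+1)$ parts in $U$, and $O((|U|+|V|)/L+1)$ in all. Since $\log(HB^2)=O(\log L)$, Lemma \ref{lem-switch} gives
$$\ell_G(U)\le W_U+O\Bigl(\frac{\log L}{L}\Bigr)|U|+C,\qquad
\ell_G(U)+\ell_G(V)\le W+O\Bigl(\frac{\log L}{L}\Bigr)(|U|+|V|)+C,$$
where $C$ depends only on $M$ and $L$. For large enough $L$, these bounds and \eqref{eq-prob} give \eqref{eq-left} and \eqref{eq-both}.
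\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-dilate}]
Delete from the automaton all moves that do not occur in $\pi$. Only finitely many automata arise in this way, so the constants below depend only on the original one.

\medskip\noindent\emph{Scaling a piece.}
Parikh's theorem \cite{parikh} states that the letter-count vectors of a context-free language form a finite union of sets $\{z_0+\sum_i n_iz_i:n_i\in\mathbb N\}$. If $z$ is in such a set, then so is $Rz-(R-1)z_0$. For given end states, the rising paths form a context-free language over $E$. So do the balanced paths, and so do the strings $uv$ in which $u$ and $v$ fit and $v$ is written in a disjoint copy of $E$. Hence every piece has a replacement in which the count vector of each member is multiplied by $R$, up to an error of norm $O(R)$. To \emph{scale} a piece is to substitute such a replacement.

\medskip\noindent\emph{Construction.}
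Let block $i$ consist of the moves of $\pi$ whose times in $\rho$ lie in $(i^2,(i+1)^2]$, and apply Lemma \ref{lem-cut} to $\pi$. A pair with members in blocks $i<j$ is \emph{near} if $j\le i^{3/2}$, and \emph{far} otherwise. Scale all the singles and all the near pairs. In the second member of each far pair, keep the exposed pops, which we call \emph{far pops}, and scale each gap. A gap is balanced, so it is itself a single.

It remains to treat the first members of far pairs. Among the exposed pushes of a block, earlier ones are popped later. So the first members of the far pairs in one block are adjacent, and together they form a rising segment
$$g_0e_1g_1\cdots e_kg_k$$
with exposed pushes $e_h$ and gaps $g_h$. Let $f_h$ be the far pop matched to $e_h$. Label the index $h$ by the state before $e_h$ and the state after $f_h$. Scale $g_0$. Then, starting with $h=1$, repeat the following steps while $h\le k$.
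\begin{enumerate}
\item Let $h'\ge h$ be the last index with the same label as $h$.
\item If $h'>h$, let $x=e_hg_h\cdots e_{h'-1}g_{h'-1}$. Let $y$ be the segment of $\pi$ that starts just after $f_{h'}$ and ends with $f_h$. The exposed moves of $y$ are $f_{h'-1},\ldots,f_h$, so $x$ and $y$ fit. As the labels agree, each of $x$ and $y$ ends in the state where it starts. Obtain $\tilde y$ from $y$ by exchanging each gap for a shortest balanced path with the same end states, so that $|\tilde y|=O(h'-h)$. Insert $x^{R-1}$ just before $e_h$, and $\tilde y^{R-1}$ just after $f_h$.
\item Keep $e_{h'}$, scale $g_{h'}$, and set $h=h'+1$.
\end{enumerate}
No label is treated twice, so there are at most $|Q|^2$ repetitions in each block.

The scaled pieces are disjoint. By Lemma \ref{lem-subst}, scaling them gives a rising path in which each $e_h$ is still matched to $f_h$. Each insertion then surrounds the balanced segment from $e_h$ to $f_h$ by two closed paths that fit, so the path remains rising. Let $\pi^*$ be the result. Count inserted copies of $x$ as part of the block of $e_h$, and inserted copies of $\tilde y$ as part of the block of $f_h$. Let $\theta(t)$ be the new total length of the blocks before $t$.

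\medskip\noindent\emph{The error.}
Let $t\in T$ and $m=\lceil\sqrt t\,\rceil$, so that the blocks before $t$ have indices below $m$. The counts of each segment $x$ are multiplied by exactly $R$. The following are all the sources of error before $t$.
\begin{itemize}
\item The singles, the gaps $g_0$ and the executions of step 3 number $O(m)$. Each contributes $O(R)$.
\item A near pair that begins before $t$ lies within blocks of index at most $m^{3/2}$. By Lemma \ref{lem-cut} there are $O(m^{3/2})$ such pairs. Each contributes $O(R)$.
\item A far pop before $t$ is matched to a push in a block of index below $m^{2/3}$, so there are $O(m^{4/3})$ such pops. Each contributes $O(R)$, together with the scaled gaps next to it.
\item An insertion $\tilde y^{R-1}$ has length $O(R)$ for each of the far pops $f_{h'-1},\ldots,f_h$, all of which precede it. No far pop belongs to two insertions, so these contribute $O(Rm^{4/3})$ in all.
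\end{itemize}
The total is $O(Rm^{3/2})=O(Rt^{3/4})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-prompt}]
Let $\rho$ be a run, and write $N(t)=N(\rho(0,t])$. Choose stairs $1\le a_0<a_1<\cdots$ at which $\rho$ is in the same state, such that all moves after $a_0$ are in $\Inf(\rho)$ and $\rho(a_0,a_1]$ uses all of $\Inf(\rho)$. For $j\ge1$, put $\xi_j=\rho(a_0,a_j]$ and $\pi_j=\rho(a_j,a_{j+1}]$. Define
$$\rho^*=\rho(0,a_0]\ \xi_1^{R_1}\,\pi_1^*\ \xi_2^{R_2}\,\pi_2^*\cdots.$$
Here $R_j$ is the larger of $a_{j+1}$ and the length of the part before $\xi_j^{R_j}$, and $\pi_j^*$ is obtained from $\pi_j$ by Lemma \ref{lem-dilate} with $R=R_j$. All the factors are rising and their states agree, so $\rho^*$ is a run with $\Inf(\rho^*)=\Inf(\rho)$.

Let $T_j$ be the set $T$ of Lemma \ref{lem-dilate} for $\pi_j$. At the start of $\pi_j^*$, the count vector of $\rho^*$ is $R_j(N(a_j)+O(1))$. So for $t\in T_j$, its count vector at position $\theta(t)$ of $\pi_j^*$ is
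\begin{equation}
\label{eq-marks}
R_j\bigl(N(t)+O(t^{3/4})\bigr).
\end{equation}
The ratio of consecutive members of $T_j$ tends to $1$ as $j\to\infty$. By \eqref{eq-marks}, so does the ratio of the corresponding times in $\rho^*$. Hence the limit points of the frequency vectors of $\rho^*$, taken at times within the factors $\pi_j^*$, form exactly $\Lim(\rho)$.

At the start of $\xi_j^{R_j}$, the count vector is $R_{j-1}(N(a_j)+o(a_j))$ by \eqref{eq-marks}. Each full copy of $\xi_j$ adds $N(a_j)+O(1)$. A partial copy has at most $a_j$ moves, which is a vanishing fraction of the elapsed time since $R_{j-1}\to\infty$. So throughout $\xi_j^{R_j}$ the frequency vector is $N(a_j)/a_j+o(1)$. This adds no limit points, and $\Lim(\rho^*)=\Lim(\rho)$.

The end of each copy of $\xi_j$ and of each $\pi_j^*$ is a stair of $\rho^*$. Let $j$ be large. For a time $t$ within $\xi_j^{R_j}$, we have $s(t)\le t+a_j\le2t$. For a time $t$ within $\pi_j^*$, we have $t\ge R_j(a_j-a_0)$ and $s(t)\le2R_ja_{j+1}\le2R_j^2$. In both cases $s(t)=o(t^2)$.
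\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $c$ be the constant of Lemma \ref{lem-linear} for $M$. Take $G$ and $C$ from Lemma \ref{lem-resample}, with $\epsilon/c$ in place of $\epsilon$. Suppose that $M$ reads $S$.

Apply Lemma \ref{lem-prompt} to the run of $G$ on $S$, and let $S^*$ be the sequence read by the resulting run. By Lemma \ref{lem-rates}, $G$ has the same rates on $S^*$ as on $S$. Because $G$ covers $M$, the profile of a run of $G$ determines that of the corresponding run of $M$, and the two runs have the same stairs. So $[S^*]_M=[S]_M$, and the run of $M$ on $S^*$ is prompt. We may therefore assume that the run $\rho$ of $M$ on $S$ is prompt.

Cut $\rho$ into blocks at the perfect squares and apply Lemma \ref{lem-cut}. Replace all the pieces independently at random, as in Lemma \ref{lem-resample}. Lengths are preserved, so each initial segment is affected by only finitely many replacements. By Lemma \ref{lem-subst}, the result $\rho'$ is a rising path from $q_0$. It has the same count vector as $\rho$ at every square time, so it is a run with the same profile. The sequence that it reads is thus always in $[S]_M$. Let $\mu$ be the distribution of this sequence.

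Given $n$, let $t$ be the largest square such that $\rho(0,t]$ has at most $n$ reads. Then $t\le c(n+1)$. The bets of $G$ are positive, so
$$\ell_G(S_n)\le\ell_G(\rho(0,t])+O(\sqrt n).$$
A push made by time $t$ is popped by time $s(t)$ or never. Hence the pieces that begin before $t$ lie within the first $\lceil\sqrt{s(t)}\,\rceil$ blocks. By Lemma \ref{lem-cut} and promptness, there are $o(t)$ of them.

The segment $\rho'(0,t]$ has at most $n$ reads and $M$ is deterministic, so the first $n$ characters read by $\rho'$ determine this segment. They therefore determine the replacement of each piece that lies wholly before $t$, and the first member of the replacement of each pair that straddles $t$. Apply \eqref{eq-both} to the pairs that lie wholly before $t$, and \eqref{eq-left} to the singles and the straddling pairs. By independence, every $w\in\Sigma^n$ satisfies
$$\log\mu(w)\le-\ell_G(\rho(0,t])+\frac{\epsilon}{c}\,t+C\cdot o(t)\le-\ell_G(S_n)+\epsilon n+o(n).$$
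Lemma \ref{lem-mass} now gives $\dimH([S]_M)\ge\underline r_G(S)-\epsilon$ and $\dimP([S]_M)\ge\overline r_G(S)-\epsilon$.

Finally, let $X$ be $M$-saturated. Then $[S]_M\subseteq X$ for all $S\in X$, so $G$ shows that $\dimPD(X)\le\dimH(X)+\epsilon$ and $\DimPD(X)\le\dimP(X)+\epsilon$. Let $\epsilon\to0$ and use \eqref{eq-chain}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-hull}]
If $Y\supseteq X$ is saturated, then $\dimPD(X)\le\dimPD(Y)=\dimH(Y)$.

Conversely, let $s>\dimPD(X)$, and take $G$ with $\sup_{S\in X}\underline r_G(S)<s$. Then $G$ reads every $S\in X$. Mixing each bet with a small multiple of the uniform bet preserves the inequality, so assume that the bets are positive. By Lemma \ref{lem-rates}, $\underline r_G<s$ on the saturated set $Y=\bigcup_{S\in X}[S]_G$. So $\dimH(Y)\le s$ by \eqref{eq-dim}. The proof for $\DimPD$ is the same, with upper rates.
\end{proof}

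\begin{proof}[Proof of Corollary \ref{cor-entropy}]
The first equality is Corollary \ref{cor-hull} for $X=\{S\}$.

Given $M$ and $\epsilon$, apply part 1 of Lemma \ref{lem-resample} to the initial segment that ends with the $n$th read. Since $M$ is deterministic, distinct rising paths of that type read distinct strings. So \eqref{eq-left} and Lemma \ref{lem-linear} give
$$\ell_G(S_n)\le\log|T_M(S,n)|+\epsilon c(n+1)+C.$$
Conversely, a gambler $G$ that reads $S$ has the same loss on all strings in $T_G(S,n)$. Since $\nu_G$ sums to at most $1$ over $\Sigma^n$, this gives $\log|T_G(S,n)|\le\ell_G(S_n)$. Divide both inequalities by $n$ and take lower or upper limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-fail}]
In this proof losses are measured in bits, which multiplies all rates by $\log_27$. Let $\Sigma$ be the disjoint union of $\Sigma_1$, $\Sigma_2$ and $\{\#\}$, where $|\Sigma_1|=2$ and $|\Sigma_2|=4$. For $y\in\Sigma_1^n$ and $z\in\Sigma_2^n$ with $n\ge1$, let $\langle y,z\rangle$ be the string of length $2n$ that alternates their characters. For a constant $K$, let $W$ consist of all strings of the two forms
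$$\langle y,z\rangle\,\overline y\,\#^K\qquad\text{and}\qquad\langle y,z\rangle\,x\,\overline z\,\#^K\quad(x\in\Sigma_1^*).$$
Let $X$ be the set of infinite concatenations of strings in $W$. It is a context-free $\omega$-language, since an automaton can guess the form of each string.

Put $\eta=2^{-25/24}$, and choose $K$ so large that
$$\sum_{w\in W}\eta^{|w|}\le\frac{\eta^K}{1-8\eta^3}\Bigl(1+\frac1{1-2\eta}\Bigr)\le1.$$
Consider the measure that concatenates independent strings of $W$, drawn with probabilities proportional to $\eta^{|w|}$. It has lower rate at most $25/24$ on all of $X$. It suffices to show that every pushdown gambler $G$ has $\sup_{S\in X}\underline r_G(S)\ge13/12$. We may assume that $G$ reads every sequence in $X$.

Fix $\delta>0$ and a large $m$. Suppose that $G$ has read some string in $W^*$. Choose $y=y'y''\in\Sigma_1^{3m}$ and $z=z'z''\in\Sigma_2^{3m}$ uniformly, where $|y'|=|z'|=m$. Let $G$ go on to read $\langle y,z\rangle$, $\overline y$ and $\overline z$, with losses $\ell_1,\ell_2,\ell_3$. Let $t_0,t_1,t_2$ be the times at which it finishes reading $\langle y',z'\rangle$, $\langle y,z\rangle$ and $\overline y$. Let $h$ be the least stack height in $[t_0,t_1]$, and let $h+D$ be the height at $t_0$. Say that $G$ \emph{saves} if the height exceeds $h$ throughout $[t_1,t_2]$, and that it \emph{spends} otherwise. We bound the probabilities of three events.
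\begin{enumerate}
\item $\ell_1\le(9-\delta)m$. There are $2^{9m}$ strings $\langle y,z\rangle$, so this has probability at most $2^{-\delta m}$.

\item $G$ saves and $\ell_2\le(1-\delta)m$. Take a time in $[t_0,t_1]$ at which the height is $h$. The run is rising from then until $t_2$. So the way $G$ bets on $\overline y$ is determined by $y''$, $z''$, and the state and input position at that time. For fixed values of these, at most $2^{(1-\delta)m}$ strings $y'$ give such a small loss. The probability is at most $|Q|(4m+1)2^{-\delta m}$.

\item $G$ spends and $\ell_3\le(4-\delta)m-\delta D$. At the first time in $[t_1,t_2]$ with height $h$, the stack is the stack of time $t_0$ with $D$ symbols removed. So the way $G$ bets on $\overline z$ is determined by $y$, $z'$, $D$, and the state and input position at that time. For fixed values of these, at most $2^{(4-\delta)m-\delta D}$ of the $2^{4m}$ strings $z''$ give such a small loss. The probability is at most $|Q|(3m+1)2^{-\delta m}\sum_{D\ge0}2^{-\delta D}$.
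\end{enumerate}
For $m$ large in terms of $G$ and $\delta$ alone, some $(y,z)$ avoids all three events. If $G$ saves on it, let $w=\langle y,z\rangle\overline y\#^K$. This has length $9m+K$ and costs $G$ at least $(10-2\delta)m$. If $G$ spends, let $w=\langle y,z\rangle\overline y\,\overline z\#^K$. This has length $12m+K$ and costs at least $(13-2\delta)m-\delta D$. In both cases $w\in W$ and, for large $m$, the loss is at least $(13/12-\delta)|w|-\delta D$.

Repeat this forever with the same $m$, obtaining $S\in X$. Each $D$ is at most the number of moves made while its string $w$ is read, and the strings have bounded length. By Lemma \ref{lem-linear}, $\underline r_G(S)\ge13/12-\delta-c\delta$, where $c$ depends only on $G$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-nondet}]
Let $X$ be given by an automaton $M$ and a family $\mathcal A$. For $F\in\mathcal A$, an \emph{$F$-loop} is a rising path from a state $q$ to itself that uses exactly the moves in $F$ and contains a read, where $q$ can be reached from $q_0$ by a rising path. After such a path to $q$, any infinite concatenation of $F$-loops at $q$ gives an accepting run. Conversely, an accepting run $\rho$ has stairs $a<b_1<b_2<\cdots$ such that every $\rho(a,b_i]$ is an $\Inf(\rho)$-loop. If there are no loops then $X$ is empty, so assume that there are some.

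The \emph{shape} $\kappa$ of a piece of an $F$-loop consists of $F$, the end states of its members, and its kind: balanced single, unbalanced single, or pair. The shape determines the possible replacements. Let $P_\kappa(i,j)$ be the set of $(x,y)\in\Sigma^i\times\Sigma^j$ read by replacements that use only moves in $F$, where $y=\lambda$ for a single. For each of the finitely many shapes that occur, fix a loop $\pi_\kappa$ with a piece of that shape. Let $c$ be twice the largest length of these loops. For $L\ge2$, put
$$h_L=\max\Bigl\{\frac{\log|P_\kappa(i,j)|}{i+j+c}\ :\ i,j\le L,\ P_\kappa(i,j)\ne\emptyset\Bigr\}\le1.$$
Let $H=O(L^2)$ be two more than the number of triples $(\kappa,i,j)$ in this maximum.

\medskip\noindent\emph{Lower bound.}
Substitute for the chosen piece of $\pi_\kappa$ a replacement that reads $(x,y)\in P_\kappa(i,j)$ and uses only moves in $F$. Then append an unchanged copy of $\pi_\kappa$. By Lemma \ref{lem-subst} the result is an $F$-loop. In this way we get loops at one state that read $|P_\kappa(i,j)|$ distinct strings of a common length, which is at most $i+j+c$. Concatenate independent uniform choices of them. Lemma \ref{lem-mass} gives $\dimH(X)\ge h_L$.

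\medskip\noindent\emph{The randomized gambler.}
Let a loop read $n$ characters. Cut it into $m=\lceil n/L\rceil$ blocks with at most $L$ reads each, and apply Lemma \ref{lem-cut}. This gives at most $3m$ pieces and $5m$ segments. Each piece reads a member of some $P_\kappa(i,j)$, and
\begin{equation}
\label{eq-sum}
\sum_{\text{pieces}}\log|P_\kappa(i,j)|\le h_Ln+3mc.
\end{equation}

To \emph{play} a string is to bet everything on its characters in turn. The gambler repeatedly picks one of the following $H$ actions uniformly at random:
\begin{itemize}
\item play one uniformly random character;
\item pop a stored string and play it;
\item for a given triple $(\kappa,i,j)$, draw $(x,y)$ uniformly from $P_\kappa(i,j)$, play $x$, and, if $\kappa$ is the shape of a pair, push $y$ as one stack symbol.
\end{itemize}
Its strategy $\nu(w)$ is the probability that the characters it plays begin with $w$.

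Let $\rho$ be an accepting run. With positive probability the gambler plays the string read by $\rho(0,a]$ using the first action. The pairs of a loop are nested, so it can then play the string read by $\rho(a,b_i]$ with one action per segment. By \eqref{eq-sum}, this has probability at least $H^{-5m}\sigma^{-h_Ln-3mc}$, where $n$ and $m$ refer to that loop. Letting $i\to\infty$, we obtain
\begin{equation}
\label{eq-sandwich}
h_L\le\dimH(X)\le\dimR(X)\le h_L+\frac{3c+5\log H}{L}.
\end{equation}
Letting $L\to\infty$ gives $\dimR(X)=\dimH(X)$.

\medskip\noindent\emph{The finite-state gambler.}
Apply Lemma \ref{lem-switch}, with $B=L$, to the one-state automaton that only reads. Use two experts for each triple. Both draw $(x,y)$ uniformly from $P_\kappa(i,j)$; one outputs $x$ and the other outputs $y$, followed by uniform characters. The resulting gambler is finite-state. On the string read by each member of a piece, the appropriate expert loses at most $\log|P_\kappa(i,j)|$. So the experts lose at most twice the sum in \eqref{eq-sum} on a loop. It follows that $\dimFS(X)\le2h_L+O((\log L)/L)$, and hence $\dimFS(X)\le2\,\dimH(X)$. The remaining inequalities are in \eqref{eq-chain}.

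\medskip\noindent\emph{The algorithm.}
For each candidate shape, the loops with a marked piece of that shape form a context-free language, and a grammar for it can be constructed from $M$ and $\mathcal A$. The same is true of the replacements over $F$ that read a given $(x,y)$. Emptiness of context-free languages is decidable. So we can find the shapes that occur, the loops $\pi_\kappa$ and the sets $P_\kappa(i,j)$. If no shape occurs, output $0$. Otherwise choose $L$ so that the last term of \eqref{eq-sandwich} is below $\epsilon/2$, and output $h_L$ to within $\epsilon/2$.
\end{proof}

\end{document}
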